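# ROBUST ADAPTIVE ESTIMATION WITHOUT A SUP-NORM BOUND: A CHARACTERIZATION UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, the designs for which sparse regression with heavy-tailed errors admits an oracle inequality of Gaussian type when no bound on the regression function is given. The inequality is required uniformly over independent median-zero errors with a regular density and a small probability of arbitrarily large values. For any dictionary of polynomial size, it is attainable if and only if sparse functions keep part of their norm when a small fraction of the design is deleted at random. For orthonormal systems, only sets of about $\log n$ design points matter, and the condition can be tested by convex programming. The estimator is a penalized least absolute deviations estimator, defined by exhaustive search.

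## 1. Introduction

Consider observations

$$Y_i=\theta_0(z_i)+W_i,\qquad i=1,\dots,n, \tag{1.1}$$

at fixed design points, with $n\ge 20$. We identify a function with its vector of values and write $\|\cdot\|$ for the Euclidean norm. A *dictionary* is any collection $\psi_1,\dots,\psi_p\in\mathbf R^n$. Let $\Sigma_s$ be the set of linear combinations of at most $s$ of its elements, and let $a_s(\theta)$ be the distance from $\theta$ to $\Sigma_s$. With Gaussian errors, penalized least squares has squared error of order

$$\min_s\,\{a_s^2(\theta_0)+s\log(np)\} \tag{1.2}$$

for every dictionary (BIRGÉ and MASSART (2001)).

LOUBES and VAN DE GEER (2002) obtained a comparable bound without moment assumptions, in any orthonormal basis, for least absolute deviations (LAD) with a soft thresholding type penalty. They confine $\theta_0$ and the estimator to a ball in the sup-norm. They call this condition awkward and drop it in their simulations. They also observe that sensitivity to local features may be at odds with robustness. Some condition is certainly needed, since in the standard basis a spike cannot be told from an outlier. We ask which one.

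For $0<\eta\le1\le K$, let $\mathcal W(\eta,K,\epsilon)$ be the class of independent errors with median zero and densities $f_i$ such that

$$f_i\le 1/\eta\ \text{ on }\mathbf R,\qquad f_i\ge\eta\ \text{ on }[-\eta,\eta],\qquad \mathbf P(|W_i|>K)\le\epsilon .$$

For $G\subset\{1,\dots,n\}$, write $h_G$ for the vector equal to $h$ on $G$ and zero elsewhere. Let $X_q$ be the random set that contains each index independently with probability $q\in(0,1)$. Put $d=\lceil\log n\rceil$.

**Definition 1.1.** *Let $L\ge1$. A set $G$ is $(S,L)$-fragile if $\|h_{G^c}\|<\|h\|/L$ for some $h\in\Sigma_S$.*

- *Condition $M(S,q,L)$ holds if $X_q$ is $(S,L)$-fragile with probability at most $1/2$.*
- *Condition $M_0(S,q,L)$ holds if $X_q$ contains an $(S,L)$-fragile set of at most $d$ points with probability at most $1/2$.*

Condition $M$ is the usual stability condition for recovery when observations are missing at random. It implies the local condition $M_0$. The latter holds in particular if no element of $\Sigma_S$ is concentrated on $d$ points, in the sense of the definition.

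**Theorem 1.2.** *For each $n$, let a dictionary with $p\le n^{O(1)}$ elements and an integer $S_n$ be given. Read each statement below as follows: there is a constant $k$ such that, for all large $n$, it holds with $\Lambda=(\log n)^k$ and $S=\lfloor S_n/\Lambda\rfloor$. Then (i), (ii) and (iii) are equivalent.*

*(i) For each law of i.i.d. symmetric errors in $\mathcal W(\frac14,1,1/\Lambda)$ there is an estimator, which may depend on that law, such that for every $\theta_0\in\mathbf R^n$,*

$$\mathbf P\big(\|\hat\theta-\theta_0\|^2\le\Lambda(a_S^2(\theta_0)+S)\big)\ge3/4 .$$

*(ii) For each $\eta$ and $K$ there is one estimator such that, for all errors in $\mathcal W(\eta,K,1/\Lambda)$ and every $\theta_0\in\mathbf R^n$,*

$$\mathbf P\Big(\|\hat\theta-\theta_0\|^2\le \Lambda K^2\eta^{-4}\min_{s\le S}(a_s^2(\theta_0)+s)\Big)\ge1-1/\log n .$$

*(iii) Condition $M(S,1/\Lambda,\Lambda)$ holds.*

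*For orthonormal dictionaries, they are also equivalent to*

*(iv) Condition $M_0(S,1/\Lambda,\Lambda)$ holds.*

Thus outliers at unknown positions cost, up to logarithmic factors, the same as missing values. In an orthonormal system, the only obstruction is concentration on about $\log n$ points. The step from (iii) to (ii) in fact loses no logarithm: for constant $q$ and $L$, Theorem 2.1 gives (1.2), over $s\le S/2$, up to a constant.

There are two limitations. We do not give a polynomial-time estimator. Also, the converse concerns the whole class of errors: the unfavourable law depends on $n$, and we do not claim necessity for one fixed law such as the Cauchy.

Several sufficient replacements for the sup-norm bound are known. BELLONI and CHERNOZHUKOV (2011) restrict the nonlinearity of the risk. CHINOT, LECUÉ and LERASLE (2020) and LI and NEYKOV (2026) use conditions of Bernstein type. Closest to our question are D'ORSI, NOVIKOV and STEURER (2021) and D'ORSI et al. (2021). Their estimators are efficiently computable and tolerate a majority of outliers. They exclude concentration on sets whose size grows linearly with the dimension or the sparsity, which in the Walsh basis limits the sparsity to about $\sqrt n$. CHEN and D'ORSI (2022) construct particular designs without this property for which estimation fails. These results do not decide the question for each given design.

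For uniformly bounded orthonormal systems, Condition $M$ follows from RUDELSON and VERSHYNIN (2008), with better logarithmic factors than ours. Random outliers in the Fourier basis are treated by CHEN and DE (2020). For binary linear codes, a passage from erasures to errors is due to HĄZŁA, SAMORODNITSKY and SBERLO (2021).

Section 2 constructs the estimator, and Section 3 proves the converse. Section 4 derives $M$ from $M_0$ and completes the proof of Theorem 1.2. Section 5 treats roughness classes and examples. The letters $c$ and $C$, with or without an index, denote universal positive constants.

## 2. From missing values to outliers

Each candidate $\theta$ may declare its own set of observations to be outliers. We therefore need a family of sets that contains the true set of outliers, and in which no union of two members is fragile.

Assume $M(2S,q,L)$. Lemma 2.2 below gives a family $\mathcal C$ of nonempty sets, not depending on the data, such that every $(2S,2L)$-fragile set contains a member of $\mathcal C$, and

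$$\sum_{I\in\mathcal C}\Big(\frac q{17L^2}\Big)^{|I|}\le1. \tag{2.1}$$

Call $A$ *admissible* if $|A\cap I|<|I|/2$ for all $I\in\mathcal C$. A union of two admissible sets contains no member of $\mathcal C$, so it is not $(2S,2L)$-fragile. Define

$$D(\theta)=\min_{A\text{ admissible}}\ \sum_{i\notin A}(|Y_i-\theta_i|-K)_+^2 .$$

This term takes the place of the sup-norm bound. With $|\theta|_0=\min\{s:\theta\in\Sigma_s\}$, the estimator is

$$\hat\theta=\arg\min_{\theta\in\Sigma_S}\Big[\sum_{i=1}^n|Y_i-\theta_i|+D(\theta)+\lambda|\theta|_0\Big].$$

**Theorem 2.1.** *Let the dictionary satisfy $M(2S,q,L)$, and let the errors be in $\mathcal W(\eta,K,\epsilon)$. Put $\Gamma=64L^2K/\eta^2$ and $\lambda=C_0\Gamma\log(np)$. For every $\theta_0\in\mathbf R^n$, with probability at least $1-1/n-34L^2\sqrt\epsilon/q$,*

$$\|\hat\theta-\theta_0\|^2\le C\,\Gamma^2\min_{s\le S}\{a_s^2(\theta_0)+s\log(np)\}.$$

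**Proof.** Let $B=\{i:|W_i|>K\}$. We may assume $34L^2\sqrt\epsilon\le q$. By (2.1),

$$\mathbf P(B\text{ is not admissible})\le\sum_{I\in\mathcal C}(2\sqrt\epsilon)^{|I|}\le34L^2\sqrt\epsilon/q .$$

Suppose from now on that $B$ is admissible. Let $s$ attain the minimum in the theorem, and let $\theta_*\in\Sigma_s$ be closest to $\theta_0$. Write

$$b=\theta_0-\theta_*,\qquad g=\hat\theta-\theta_0,\qquad h=g+b\in\Sigma_{2S}.$$

Taking $A=B$ shows that $D(\theta_*)\le\|b\|^2$.

The function $r_i(t)=\mathbf E(|W_i-t|-|W_i|)$ has $r_i(0)=r_i'(0)=0$ and $r_i''=2f_i$. Hence

$$\frac{t^2}\eta\ge r_i(t)\ge\eta\min(t^2,\eta|t|)\ge\frac{\eta^2}K\min(t^2,K^2).$$

Put $R(\theta)=\sum_ir_i(\theta_i-\theta_{0,i})$. Let $A$ attain $D(\hat\theta)$, and set $x_i=(|Y_i-\hat\theta_i|-K)_+$. For $i\notin B$ we have $|g_i|\le2K+x_i$, so that $g_i^2\le8\min(g_i^2,K^2)+2x_i^2$. Since $A\cup B$ is not $(2S,2L)$-fragile,

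$$\|h\|^2\le8L^2\big(\|g_{(A\cup B)^c}\|^2+\|b\|^2\big)\le\Gamma\big(R(\hat\theta)+D(\hat\theta)+\|b\|^2\big). \tag{2.2}$$

Let $\Delta$ be the centered process of Lemma 2.3, and let $\hat s=|\hat\theta|_0$. Comparing $\hat\theta$ with $\theta_*$ gives

$$R(\hat\theta)+D(\hat\theta)+\lambda\hat s\le(1+1/\eta)\|b\|^2+\lambda s+|\Delta(h)| .$$

Apply Lemma 2.3 with $\gamma=1/(2\Gamma)$, and take $C_0=2C_1$. With probability at least $1-1/n$,

$$|\Delta(h)|\le\|h\|^2/(2\Gamma)+\lambda(\hat s+s).$$

Together with (2.2), this yields $\|h\|^2/(2\Gamma)\le(2+1/\eta)\|b\|^2+2\lambda s$. The theorem follows from $g=h-b$. □

It remains to prove the two lemmas. The first is a form of the selector process theorem of PARK and PHAM (2024); see PHAM (2024) for a sharper version. We adapt the proof of BEDNORZ, MARTYNEK and MELLER (2022).

**Lemma 2.2.** *Under $M(S,q,L)$ there is a family $\mathcal C$ of nonempty sets satisfying (2.1), such that every $(S,2L)$-fragile set contains a member of $\mathcal C$.*

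**Proof.** Call $X$ *sound* if it is not $(S,L)$-fragile, and put $\delta=1/(2L^2)$. For each $(S,2L)$-fragile $G$, fix a witness $h$ of norm one, and set $w_i=h_i^2\,1\{i\in G\}$. For sound $X$, consider

$$F_{G,X}(x)=\sum_{i\notin X}\min(w_i,x)-\delta\sum_i\min(w_i,x),\qquad0\le x\le1 .$$

We have $F_{G,X}(0)=0$ and $F_{G,X}(1)\ge3/(4L^2)-\delta>0$. Let $x(G,X)$ be the largest $x$ with $F_{G,X}(x)\le0$, and define

$$U(G,X)=\{i:w_i>x(G,X)\},\qquad T(G,X)=U(G,X)\setminus X\subset G .$$

The function $F_{G,X}$ is piecewise linear, and its right derivative at $x(G,X)$ is positive. This says that $|T(G,X)|>\delta|U(G,X)|$. In particular, $T(G,X)$ is nonempty.

Let $\mathcal C(X)$ consist of the inclusion-minimal sets among the $T(G,X)$. Every $(S,2L)$-fragile set contains one of them.

Fix a set $Z$ and an integer $t\ge1$. We count the pairs $(X,T)$ with $X$ sound, $T\in\mathcal C(X)$, $|T|=t$ and $X\cup T=Z$. Fix one such pair $(X',T')$, with $T'=T(G',X')$, and put $x'=x(G',X')$. For any such pair $(X,T)$, the complement of $X$ arises from that of $X'$ by replacing $T'$ with $T$. The weights of $G'$ exceed $x'$ on $T'$, so

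$$F_{G',X}(x')\le F_{G',X'}(x')\le0 .$$

Therefore $U(G',X)\subset U(G',X')\subset Z$, and $T(G',X)\subset Z\setminus X=T$. Minimality gives $T=T(G',X)\subset U(G',X')$. The last set has fewer than $t/\delta$ points, so there are at most $(e/\delta)^t$ pairs.

Since $\mathbf P(X_q=X)\le q^{-t}\mathbf P(X_q=Z)$,

$$\mathbf E\Big[1\{X_q\text{ sound}\}\sum_{T\in\mathcal C(X_q)}\Big(\frac q{17L^2}\Big)^{|T|}\Big]\le\sum_{t\ge1}\Big(\frac{2e}{17}\Big)^t\le\frac12 .$$

As $X_q$ is sound with probability at least $1/2$, some $\mathcal C(X)$ satisfies (2.1). □

The second lemma uses the tools of LOUBES and VAN DE GEER (2002, Section 3).

**Lemma 2.3.** *Fix $\theta_*$ and $\gamma>0$. Let $\Delta(h)$ be $\sum_i(|Y_i-\theta_{*,i}-h_i|-|Y_i-\theta_{*,i}|)$ minus its expectation. With probability at least $1-1/n$, for all $k$ and all $h\in\Sigma_k$,*

$$|\Delta(h)|\le\gamma\|h\|^2+C_1\gamma^{-1}k\log(np).$$

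**Proof.** The case $k=0$ is trivial. Fix the span of $k\ge1$ dictionary elements, and let $Z(r)$ be the supremum of $|\Delta|$ over its ball of radius $r$. Symmetrization and contraction (LEDOUX and TALAGRAND (1991, Theorem 4.12)) give $\mathbf EZ(r)\le4r\sqrt k$. The $i$th centered summand is bounded by $2|h_i|$. The Hoeffding type inequality of MASSART (2000) therefore gives

$$\mathbf P(Z(r)\ge\mathbf EZ(r)+x)\le\exp[-x^2/(32r^2)].$$

Take $r_j^2=4^jC_1\gamma^{-2}k\log(np)$ for $j\ge0$, with $C_1$ large. Then $Z(r_j)>\gamma r_j^2/4$ has probability at most $\exp[-\gamma^2r_j^2/2048]$. The sum over $j$, over $k$, and over the at most $p^k$ spans is at most $1/n$. Outside these events, apply the bound for the smallest $j$ with $\|h\|\le r_j$. □

**Remark 2.1.** If the values of the outliers are adversarial, as in CHEN and DE (2020), the equivalence has no logarithmic loss. Suppose that $Y=\theta_0$ outside $X_\epsilon$ and that $Y$ is arbitrary on $X_\epsilon$. Under $M(2S,q,L)$, minimize $\|(Y-\theta)_{A^c}\|$ over $\theta\in\Sigma_S$ and admissible $A$. The error is at most $(4L+1)a_S(\theta_0)$ whenever $X_\epsilon$ is admissible.

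Conversely, suppose that for each $\theta_0$, with probability at least $1/2$, a deterministic rule has error at most $La_S(\theta_0)$ for all values of the outliers. A vector $u$ supported on $X_\epsilon$ can be the data both for $\theta_0=0$ and for $\theta_0=u$. So, with probability at least $1/2$, all such $u$ satisfy $\|u\|\le La_S(u)$. This implies $M(S,\epsilon,L+1)$.

## 3. The converse for identically distributed errors

Independent errors cannot be fitted to a fragile set, so the argument of Remark 2.1 is no longer available. We construct a prior whose signals are imitated by i.i.d. errors.

**Theorem 3.1.** *Let $L\ge4$, $0<\epsilon\le1/2$, $\ell=\log(nL)$ and $q\le c\,\epsilon/(L^3\ell^2)$. Suppose that $M(S,q,L)$ fails, and put $S'=\lceil L^2\rceil S$. For every $T<\infty$ there is a law of i.i.d. symmetric errors in $\mathcal W(\frac14,1,\epsilon)$ such that every estimator satisfies, for some $\theta_0$,*

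$$\mathbf P\Big(\|\hat\theta-\theta_0\|^2>\frac{cL}{\ell}\,a_{S'}^2(\theta_0)+T\Big)\ge\frac12 .$$

**Proof.** *Step 1: discretization.* Put $\delta=1/L$. Let $V$ consist of the numbers $\pm(1-\delta)^j$, $j\ge0$, of modulus at least $\delta/(2\sqrt n)$. Its cardinality $m$ is at most $CL\ell$.

For each fragile $X$, fix a witness $h$ of norm one. Round the entries of $h_X$ towards zero, to values in $V\cup\{0\}$. The result $u=u(X)$ is supported on $X$ and has $\|u-h\|\le2\delta$. Thus $a_S(u)\le2\delta$ and $1/2\le\|u\|\le1$. In particular, for some $t(X)\in V$, the level set $I(X)=\{i:u_i=t(X)\}$ satisfies

$$t(X)^2|I(X)|\ge1/(4m).$$

*Step 2: the prior.* Write $|v|$ for the size of the support of $v$. Say that $v$ is a *restriction* of $u$ if the two agree on the support of $v$. Call $v\in(V\cup\{0\})^n$ *good* if $a_{S'}(v)\le4\delta$ and, for some $t\in V$ and $k\ge1$,

$$v=t\text{ at }k\text{ or more points},\qquad kt^2\ge\frac1{4m},\qquad|v|\le k\log(8nm). \tag{3.1}$$

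Let $E$ be the event that $X_q$ is fragile and $u(X_q)$ has no good restriction. We claim that $\mathbf P(E)<1/4$.

Suppose not. The sum of $(2nm)^{-|I|}$ over $t\in V$ and nonempty $I$ is at most one. So there is a pair $(t,I)$, with $k=|I|$, such that

$$\mathbf P\big(E,\ t(X_q)=t,\ I(X_q)=I\big)\ge\tfrac14(2nm)^{-k}.$$

Let $E_v$ be the part of $E$ on which $v$ is a restriction of $u(X_q)$. Put $\beta=\delta^2/m$, and note that $q\le\beta/e$. Among the vectors $v$ that equal $t$ on $I$ and satisfy

$$\mathbf P(E_v)\ge\tfrac14(2nm)^{-k}\beta^{|v|-k},$$

choose one with maximal $|v|$. (This device is familiar from ALWEISS, LOVETT, WU and ZHANG (2021).) Since $\mathbf P(E_v)\le q^{|v|}\le(\beta/e)^{|v|}$, the vector $v$ satisfies (3.1).

By maximality, $\mathbf P(u_j\ne0\mid E_v)\le m\beta=\delta^2$ for each $j$ outside the support of $v$. By Cauchy-Schwarz, $\bar u=\mathbf E(u\mid E_v)$ then satisfies

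$$\|\bar u-v\|^2\le\delta^2\,\mathbf E(\|u\|^2\mid E_v)\le\delta^2 .$$

The average of $\lceil L^2\rceil$ independent copies of $u$, drawn given $E_v$, has mean squared distance at most $\delta^2$ from $\bar u$. It always lies within $2\delta$ of $\Sigma_{S'}$. Hence $a_{S'}(v)\le4\delta$, and $v$ is good. As $E_v$ is a nonempty part of $E$, this is a contradiction.

It follows that, with probability more than $1/4$, the set $X_q$ is fragile and $u(X_q)$ has a good restriction. Let $\pi$ be the law of one such restriction, given this event. For every set $J$,

$$\pi(J\subset\operatorname{supp}v)\le4q^{|J|}. \tag{3.2}$$

*Step 3: the errors.* Let $r=\epsilon/m$, and let $N$ be large. Take

$$W_i=U_i+N\sum_{t\in V,\ t>0}t\,Z_{it},$$

with all variables independent, $U_i$ uniform on $[-1,1]$, and $\mathbf P(Z_{it}=z)$ proportional to $r^{|z|}$ on the integers. The sum vanishes with probability at least $1-mr=1-\epsilon$. So these errors are symmetric and belong to $\mathcal W(\frac14,1,\epsilon)$. Their density satisfies $f(y-Nt)\le f(y)/r$ for all $t\in V$.

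Let $\mathcal L_v$ be the likelihood ratio of $\theta_0=Nv$ against $\theta_0=0$. By independence,

$$\mathbf E_0\,\mathcal L_v\mathcal L_{v'}\le r^{-|\operatorname{supp}v\,\cap\,\operatorname{supp}v'|}. \tag{3.3}$$

*Step 4: a second moment bound.* Calculations of this kind for measures satisfying (3.2) appear in MOSSEL, NILES-WEED, SUN and ZADIK (2022). Say that $\hat\theta$ *finds* $v$ if $\|\hat\theta-Nv\|^2<N^2/(32m)$. Under the prior $\pi$, the probability of finding the true $v$ is

$$P=\mathbf E_0\sum_v\pi(v)\mathcal L_v1\{\hat\theta\text{ finds }v\}.$$

If $\hat\theta$ finds both $v$ and $v'$, then $\|v-v'\|^2<1/(8m)$. With $k$ as in (3.1) for $v$, the two supports then share more than $k/2$ points. By Cauchy-Schwarz, (3.2) and (3.3),

$$P^2\le\sum_v\pi(v)\sum_{j>k/2}\binom{|v|}j4\Big(\frac qr\Big)^j\le4\sum_{j\ge1}\Big(\frac{2e\,q\log(8nm)}r\Big)^j\le\frac14,$$

when $c$ is small. So for some good $v$ and $\theta_0=Nv$, the squared error is at least $N^2/(32m)$ with probability at least $1/2$. Finally, $a_{S'}^2(\theta_0)\le16N^2/L^2$ and $m\le CL\ell$. Choosing $N^2>64mT$ finishes the proof. □

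## 4. A local criterion for orthonormal systems

In this section $\psi_1,\dots,\psi_p$ are orthonormal in $\mathbf R^n$, and $S\ge1$. Put

$$\nu=\frac{c_0}{L\log^3n},\qquad w=\frac{4L^2}{\nu^2}.$$

For $i\in G$, a *check* for $(i,G)$ is a vector $\phi$ with

$$\phi_i=1,\qquad\phi=0\text{ on }G\setminus\{i\},\qquad\|\phi\|\le2L,\qquad\max_j|\langle\phi,\psi_j\rangle|\le2L/\sqrt S. \tag{4.1}$$

If there is one, let $\phi^{i,G}$ be the check of least norm. The *heavy set* $H(\phi)=\{j:|\phi_j|>\nu\}$ has at most $w$ points. We write $\phi^\circ$ for the part of $\phi$ outside $H(\phi)$.

Given a set $X$, perform the following *run* for each $i\in X$, starting from $G=\{i\}$.

1. If $(i,G)$ has no check, the run fails.
2. Otherwise, stop if $H(\phi^{i,G})\cap X=\{i\}$ or if $|G|=d$.
3. Otherwise, add to $G$ the first point of $H(\phi^{i,G})\cap X$ other than $i$, and repeat.

Say that $X$ *passes* if no run fails.

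**Theorem 4.1.** *Let the dictionary be orthonormal, and let $q\le c_1/(L^4\log^7n)$. If $X_q$ passes with probability at least $3/4$, then $M(\lfloor\nu^2S\rfloor,q,1/\nu)$ holds. Under $M_0(S,4q,L)$, the probability of passing is at least $0.84$.*

**Proof.** The set $X_{4q}$ can be coupled to contain four independent copies of $X_q$. Under $M_0(S,4q,L)$, the probability that $X_q$ contains no fragile set of at most $d$ points is therefore at least $2^{-1/4}>0.84$. Such a set passes, by Lemma 4.2. We turn to the first assertion.

*Step 1: regular sets.* Let $\Phi$ be the collection of all $\phi^{i,G}$ with $|G|\le d$. It has at most $n^{d+1}$ members. Call $X$ *regular* if

(a) each $i\in X$ has some $\phi\in\Phi$ with $\phi_i=1$ and $H(\phi)\cap X=\{i\}$;

(b) $\|\phi^\circ_X\|\le C\nu\log n$ for all $\phi\in\Phi$.

Over all $X$, the runs from $i$ can reach at most $w^{d-1}$ sets of size $d$. So the probability that some run reaches size $d$ is at most $n(wq)^d\le1/n$. If none does and $X$ passes, then (a) holds.

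Next, $\|\phi^\circ_{X_q}\|^2/\nu^2$ is a sum of independent variables in $[0,1]$, with mean at most $wq\le1$. Its exponential thus has expectation at most $e^2$. By a union bound, (b) fails with probability at most $1/n$. Altogether, $X_q$ is irregular with probability at most $1/4+2/n\le0.35$.

It suffices to show that $X_q$ is both regular and $(\lfloor\nu^2S\rfloor,1/\nu)$-fragile with probability at most $0.1$. Fix such a set $X$, with witness $h=\sum_j\alpha_j\psi_j$ of norm one. Then

$$\|h_{X^c}\|\le\nu,\qquad\sum_j|\alpha_j|\le\nu\sqrt S .$$

We show that part of $X$ has a short description in terms of the rest.

*Step 2: choice of that part.* Entries below $1/(2\sqrt n)$ contribute at most $1/4$ to $\|h_X\|^2\ge3/4$. Among $J\le C\log n$ fixed dyadic levels, there is therefore a $\tau$ for which $F=\{i\in X:\tau\le|h_i|<2\tau\}$ satisfies $4\tau^2|F|\ge1/(2J)$.

Split $F$ at random into two sets. By (b), Hoeffding's inequality and a union bound, there is a partition $F=R\cup R'$ with $|R|\ge|R'|$ and

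$$|\langle\phi^\circ,h_R-h_{R'}\rangle|\le C\tau\nu\log^2n\le\tau/10\qquad\text{for all }\phi\in\Phi. \tag{4.2}$$

Note that $\tau^{-2}\le16J|R|$. Put $X^{0}=X\setminus R$ and $g=h_{X^0}+h_{R'}$. The vector $g$ is supported on $X^0$, and $\|g\|\le2$.

*Step 3: a small net.* Define $y_\phi=\sum_{j\in H(\phi)\cap X}\phi_jh_j$. By (4.2), $y_\phi$ differs by at most $\tau/10$ from

$$\langle\phi,h\rangle-\langle\phi,h_{X^c}\rangle-\langle\phi^\circ_{X^0},g\rangle. \tag{4.3}$$

Regard each term as a vector indexed by $\Phi$, and approximate it within $\tau/10$ in the sup-norm by Lemma 4.3. For the first term use part (a), with $\kappa=2L\nu$. For the other two use part (b), with $\kappa=2L\nu$ and $\kappa=2C\nu\log n$.

We obtain a net $\mathcal N$ that depends only on $(X^0,\tau)$ and contains a vector $\hat y$ with $\max_\phi|\hat y_\phi-y_\phi|\le0.4\tau$. For small $c_0$,

$$\log|\mathcal N|\le CL^2\nu^2\tau^{-2}\log^4n\le CL^2\nu^2(\log^5n)|R|\le|R| .$$

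*Step 4: recovering $R$.* Suppose that we know $\hat y$ and a set $X'$ with $X^0\subset X'\subsetneq X$. Consider the checks $\phi\in\Phi$ with

$$H(\phi)\cap X'=\emptyset,\qquad|\hat y_\phi|>\tau/2. \tag{4.4}$$

There is at least one. Indeed, for $i\in X\setminus X'\subset R$, the check given by (a) has $y_\phi=h_i$, so that $|\hat y_\phi|\ge0.6\tau$.

Take the first check satisfying (4.4), in a fixed ordering of $\Phi$. It has $y_\phi\ne0$, so its heavy set contains a point of $X\setminus X'$. We name this point, among at most $w$ candidates, and add it to $X'$.

Repeating this step shows that, for given $X^0$ and $\tau$, at most $(ew)^r$ sets $R$ of size $r$ can occur. Since $\mathbf P(X_q=X)\le(2q)^{r}\mathbf P(X_q=X^0)$, the probability in question is at most

$$J\sum_{r\ge1}(2ewq)^r .$$

This is at most $0.1$ when $c_1$ is small. □

**Lemma 4.2.** *If $G$ is not $(S,L)$-fragile and $i\in G$, then $(i,G)$ has a check.*

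**Proof.** Consider the seminorm

$$N(u)=\inf_\alpha\Big\{\Big\|u-\sum_j\alpha_j\psi_j\Big\|+\|\alpha\|_1/\sqrt S\Big\}.$$

Keeping the $S$ largest entries of $\alpha$ changes it by at most $\|\alpha\|_1/\sqrt S$ in Euclidean norm. So $a_S(u)\le N(u)$.

If $u$ is supported on $G$ and $h\in\Sigma_S$, then $\|h\|\le L\|h_{G^c}\|\le L\|u-h\|$. Hence $|u_i|\le\|u\|\le2LN(u)$. By the Hahn-Banach theorem, the functional $u\mapsto u_i$ extends from these vectors to a functional $\phi$ on $\mathbf R^n$ bounded by $2LN$. Now $N(u)\le\|u\|$ and $N(\psi_j)\le1/\sqrt S$ give (4.1). □

The next lemma is standard; see ZHANG (2002). Its first part is Maurey's argument, which is also the starting point of RUDELSON and VERSHYNIN (2008).

**Lemma 4.3.** *Let $f_1,\dots,f_m\in\mathbf R^k$. Let $\mathcal H$ be the logarithm of the number of sup-norm balls of radius $u$ needed to cover the vectors $(\langle f_l,x\rangle)_{l\le m}$.*

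*(a) If $\|f_l\|_\infty\le\kappa$ and $x$ ranges over $\|x\|_1\le1$, then $\mathcal H\le3(\kappa/u)^2\log(4m)\log(2k+1)$.*

*(b) If $\|f_l\|\le\kappa$ and $x$ ranges over $\|x\|\le1$, then $\mathcal H\le(\kappa/u)^2\log(2m+1)$.*

**Proof.** If $\kappa\le u$, one ball suffices. Let $\kappa>u$.

(a) Write $x$ as the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_k\}$. By Hoeffding's inequality, some average of $\lceil2(\kappa/u)^2\log(4m)\rceil$ copies approximates all $m$ functionals within $u$. Count these averages.

(b) Start from $x'=0$. While some $|\langle f_l,x-x'\rangle|$ exceeds $u$, add $\pm uf_l/\kappa^2$ to $x'$, with the sign of that inner product. Each step lowers $\|x-x'\|^2$ by at least $u^2/\kappa^2$. So there are at most $(\kappa/u)^2$ steps, with $2m$ choices for each. □

**Proof of Theorem 1.2.** Clearly (ii) implies (i), and (iii) implies (iv). Theorem 2.1 shows that (iii) implies (ii). For orthonormal dictionaries, Theorem 4.1 shows that (iv) implies (iii). In each case the exponent $k$ is increased as needed.

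Assume (i). Take $L=\Lambda\log^2n$ and $\epsilon=1/\Lambda$, and let $q$ be the largest value allowed in Theorem 3.1. For large $n$ we have $cL/\ell\ge\Lambda$. If $M(\lfloor S/\lceil L^2\rceil\rfloor,q,L)$ failed, Theorem 3.1 with $T=\Lambda S$ would contradict (i). This gives (iii). □

**Remark 4.1.** Deciding whether a set passes takes at most $nd$ convex quadratic programs. Let $q$ be as in Theorem 4.1. A constant number of simulated sets $X_q$ then distinguishes, with high probability, systems that satisfy $M(S,4q,L)$ from systems that violate $M(\lfloor\nu^2S\rfloor,q,1/\nu)$. No search over subsets of the dictionary is involved.

## 5. Roughness classes and examples

For an orthonormal system and $0<\rho<2$, the roughness classes of LOUBES and VAN DE GEER (2002) are, in our normalization,

$$\Theta_\rho=\Big\{\sqrt n\sum_j\alpha_j\psi_j:\ \sum_j|\alpha_j|^\rho\le1\Big\}.$$

Their proof of robust adaptation covers $\rho\le1$, under the sup-norm bound.

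**Corollary 5.1.** *Fix $L$, and suppose that no set of $d$ points is $(S_n,L)$-fragile. Let the errors be i.i.d. with a fixed density that has median zero, is bounded, and is bounded away from zero near the origin. Assume $\mathbf E|W_1|^\gamma<\infty$ for some $\gamma>0$. Then there are a constant $k$ and one estimator such that, with probability tending to one,*

$$\frac1n\|\hat\theta-\theta_0\|^2\le(\log n)^k\,n^{-(2-\rho)/2}.$$

*The convergence is uniform over $\theta_0\in\Theta_\rho$ and over all $0<\rho<2$ with $n^{\rho/2}\le S_n/(\log n)^k$.*

**Proof.** Combine Theorems 4.1 and 2.1. By Markov's inequality, a power of $\log n$ may be taken for $K$. At most $n^{\rho/2}$ of the $|\alpha_j|$ exceed $n^{-1/2}$. Discarding the others costs at most $n\cdot n^{-(2-\rho)/2}=n^{\rho/2}$ in squared norm. □

For a complete basis, this is the Gaussian minimax rate up to logarithmic factors (DONOHO and JOHNSTONE (1994)). Cauchy errors are included.

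**5.1. Small sparse leverage.** Suppose that at each design point the $S$ largest of the numbers $\psi_j(z_i)^2$ sum to at most $1/(2d)$. By Cauchy-Schwarz, $\|h_G\|^2\le\|h\|^2/2$ for $h\in\Sigma_S$ and $|G|\le d$. So no such $G$ is $(S,2)$-fragile. This is a sparse form of the leverage condition of HUBER (1973). It holds for the Fourier and Walsh bases with $S$ of order $n/\log n$. It also allows unbounded systems, and mixtures of localized and oscillating functions.

**5.2. Large leverage everywhere.** Small leverage is not necessary. Let $H$ be an orthogonal matrix of order $n/2$ with entries $\pm\sqrt{2/n}$. Take as basis the columns of

$$\frac1{\sqrt2}\begin{pmatrix}I&-H^{\top}\\H&I\end{pmatrix}.$$

Every basis function has half of its squared norm at one design point. Still, for $h\in\Sigma_S$ and $|G|\le d$,

$$\|h_G\|\le2^{-1/2}\big(1+\sqrt{2dS/n}\big)\|h\| .$$

If $S\le n/(32d)$, no such $G$ is $(S,3)$-fragile. Corollary 5.1 therefore applies to every fixed $\rho<2$.

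**5.3. The finest usable resolution.** Take the Haar functions that span the functions constant on blocks of $m$ consecutive points, with $n/m$ a power of two. The indicator of a block is a combination of at most $\log_2(2n)$ of them. If $S\ge\log_2(2n)$ and $L^2\ge m$, a set is fragile exactly when it contains a block. Thus $M(S,q,L)$ holds if and only if

$$(1-q^m)^{n/m}\ge1/2 .$$

Let $S_n$ grow like a power of $n$, and let $m$ be at most a power of $\log n$. By Theorem 1.2, statements (i) and (ii) hold if and only if $m$ is at least of order $\log n/\log\log n$. This measures the conflict between spatial resolution and robustness noted by LOUBES and VAN DE GEER (2002). It also shows that $d$ in Condition $M_0$ cannot be replaced by anything of smaller order than $\log n/\log\log n$.
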